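\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\F}{\mathcal F}
\newcommand{\M}{\mathcal M}
\newcommand{\Astar}{\mathcal A^\star}

\title{A Counting Proof of Balanced Sampling\\ in Stochastic Multi-objective Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A fair policy for a multi-objective bandit should divide its pulls equally among the Pareto optimal arms, without knowing which arms these are. Xu (2026) proved that the KL unfairness of adaptive top-two sampling has mean $O(\log T/T)$ and variance $O(1/T)$. We give a shorter proof of this theorem, with the same hypotheses, horizon and constants. We fix a Pareto optimal arm and cut the trajectory at the last round in which a different Pareto optimal arm leads. Counting pulls on the two sides of the cut shows that the fixed arm falls short of its fair share by only $O(\log T)$, plus a term with bounded second moment. Both bounds follow directly. The argument also improves the variance to $O(\log^2T/T^2)$ with no change to the algorithm.
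\end{abstract}

\section{Introduction}

In a multi-objective bandit, each pull returns a vector of rewards, and several arms can be optimal in the sense of Pareto dominance. Much of the literature asks how to avoid dominated arms \citep{drugan} or how to identify the Pareto set \citep{auer}. A policy can do both and still neglect some optimal arms, along with the trade-offs they offer.

\citet{xu} measures this neglect by a KL divergence $\F_T$ between the uniform distribution on the Pareto set and the sampling frequencies. To control it, Xu proposes a rule in the top-two family of \citet{russo}. The main result, Theorem~4.1 there, gives explicit bounds on the mean and variance of $\F_T$. Xu's proof, the only one we know, splits $\F_T$ into a cost of dominated pulls and a cost of imbalance. It sums failure probabilities over rounds to control estimation errors, bounds the dominated pulls, and analyzes the drift of a quadratic imbalance potential. A further argument with Azuma's inequality gives each optimal arm $T/(8m)$ pulls, where $m$ is the size of the Pareto set. A chi-square inequality then converts the potential into a bound on $\F_T$.

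The potential is needed because $T/(8m)$ is a constant factor below the fair share $T/m$. This suggests a question:
\begin{center}
\emph{Can one count the pulls of a single optimal arm accurately enough to bound the unfairness?}
\end{center}

\paragraph{Main contributions.}
We show that one can. Let $\rho$ be the time at which every arm has enough samples for its estimate to stay accurate, and let $D$ be the number of dominated pulls after $\rho$. For every Pareto optimal arm $q$, the number $N_q(T)$ of its pulls satisfies
\begin{equation}\label{eq:key}
T\le mN_q(T)+\rho+2D+S_3,
\end{equation}
where $S_3$ is the maximum of a $\pm1$ random walk with negative drift. This inequality holds path by path, and its proof takes two paragraphs. It replaces the decomposition, the potential, the Azuma step and the chi-square bound. The single time $\rho$ replaces the sum over inaccurate rounds. Since the potential was the source of the $1/T$ term in the variance, that term disappears too.

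Several ingredients are borrowed. The two estimates on the gains, the pigeonhole count of leader pulls, and the use of a crude bound on $\F_T$ on a rare event come from \citet{xu}. We prove the versions we need. Arguing pathwise after a random time is familiar for top-two rules \citep{qin,jourdan}, and index comparisons are turned into inequalities between counts by \citet{saber}. Looking backward from the horizon and maximizing a reversed random walk is a classical device of queueing theory \citep{lindley,loynes}. Our contribution is the count \eqref{eq:key} and the reduction of the theorem to it.

\section{Problem Formulation}

We use the model of \citet{xu}. There are $K\ge2$ arms and $d\ge1$ objectives. Successive pulls of arm $i$ reveal the entries of an i.i.d.\ tape of vectors in $\mathbb R^d$ with mean $\mu_i$, and different tapes are independent. The means lie in a known compact box $\M$ whose longest side has length $B_\M$. Each coordinate of an entry $X_i$ satisfies $\E\exp\{\lambda(X_i^{(r)}-\mu_i^{(r)})\}\le\exp(\sigma^2\lambda^2/2)$ for all real $\lambda$. Coordinates may be dependent.

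Arm $j$ dominates arm $i$ if $\mu_j\ge\mu_i$ coordinatewise and $\mu_j\ne\mu_i$. The undominated arms, called \emph{Pareto arms}, form the set $\Astar=\Astar(\mu)$ of size $m$. The separation margin is
\[
\eta=\min\Bigl\{\min_{i\in\Astar}\min_{j\ne i}\max_r\bigl(\mu_i^{(r)}-\mu_j^{(r)}\bigr),\
\min_{i\notin\Astar}\max_{j\ne i}\min_r\bigl(\mu_j^{(r)}-\mu_i^{(r)}\bigr)\Bigr\},
\]
with $\min\varnothing=\infty$. Note that $\eta\le B_\M$.

Let $N_i(t)$, the \emph{count} of arm $i$, be the number of times it occurs among the first $t$ pulls. The unfairness of the realized allocation and that of the expected allocation are
\[
\F_T=\frac1m\sum_{i\in\Astar}\log\frac{T}{mN_i(T)},\qquad
\bar\F_T=\frac1m\sum_{i\in\Astar}\log\frac{T}{m\,\E N_i(T)}.
\]
Jensen's inequality gives $\F_T\ge0$ and $\bar\F_T\le\E\F_T$. Once every arm has been pulled, $\F_T\le\log(T/m)$. We write $\|Y\|_2=(\E Y^2)^{1/2}$.

\section{Methodology}

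We recall Xu's adaptive top-two sampling. It starts with two pulls of each arm. \emph{Round} $t$, for $2K\le t<T$, chooses pull $t+1$ from the first $t$ observations. Let $\widetilde\mu_{t,i}$ be the empirical mean of arm $i$, projected coordinatewise onto $\M$, and put
\[
R_{t,i}=\frac{\sqrt{N_i(t)}}{\sigma}\Bigl[\max_{j\ne i}\min_r\bigl(\widetilde\mu_{t,j}^{(r)}-\widetilde\mu_{t,i}^{(r)}\bigr)\Bigr]_+,
\qquad
Z_{t,i}=\inf_\nu\sum_{a=1}^K\frac{N_a(t)}{2\sigma^2}\|\widetilde\mu_{t,a}-\nu_a\|_\infty^2.
\]
The infimum is over those $\nu\in\M^K$ for which $i$ belongs to exactly one of $\Astar(\nu)$ and $\Astar(\widetilde\mu_t)$. For a temperature parameter $c_\tau>0$, the \emph{gain} of arm $i$ is
\[
G_{t,i}=\exp\bigl\{-R_{t,i}\sqrt{1+Z_{t,i}}/c_\tau\bigr\}\,g(N_i(t)),\qquad g(n)=\log(1+1/n).
\]
Thus $G_{t,i}\le g(N_i(t))$, with equality if $i$ is empirically undominated. The function $g$ is strictly decreasing, and $1/(n+1)\le g(n)\le1/n$.

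The \emph{leader} $b_t$ and the \emph{challenger} $c_t$ are the arms ranked first and second by gain, with any fixed rule for ties. The leader is pulled with probability $p_t$, and the challenger otherwise. If $|\Astar(\widetilde\mu_t)|=1$, then $p_t=1$. In all other rounds the constant rule takes $p_t=0.7$. The adaptive rule differs only when $b_t,c_t\in\Astar(\widetilde\mu_t)$, where it takes
\[
p_t=\operatorname{clip}_{[0.45,0.95]}\Bigl[0.7+0.25\tanh\frac{N_{c_t}(t)-N_{b_t}(t)}{1+0.15\,(N_{b_t}(t)+N_{c_t}(t))}\Bigr].
\]
In that case the ranking by gain forces $N_{b_t}(t)\le N_{c_t}(t)$. Hence both rules satisfy
\begin{equation}\label{eq:p}
p_t\ge p\ \text{ in every round},\qquad p_t=1\ \text{ if }|\Astar(\widetilde\mu_t)|=1,
\end{equation}
with $p=0.7$. We use nothing else about $p_t$, and we allow any constant $p\in(1/2,1)$.

\section{Theoretical Guarantee}

As in \citet{xu}, we assume throughout that
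\begin{equation}\label{eq:temp}
\eta>0,\qquad c_\tau>32\sqrt2\,B_\M^2/\eta^2.
\end{equation}
In particular, $c_\tau>32\sqrt2$. Set $v=\sigma^2/\eta^2$ and $s=1-32\sqrt2B_\M^2/(c_\tau\eta^2)\in(0,1)$, and let
\begin{align*}
T_0&=\Bigl\lceil4\max\Bigl\{\bigl[128K(1+384v/s)\bigr]^{8/s},\ \frac{4Kd}{s}(1+32v),\ \bigl[32(K-m)c_\tau^2v\bigr]^2\Bigr\}\Bigr\rceil,\\
a_T&=(K-m)\bigl(3+c_\tau^2v\log(T+1)\bigr)+\sqrt{T_0}.
\end{align*}

\begin{theorem}[{\citealp[Theorem~4.1]{xu}}]\label{thm:main}
For either rule and every $T\ge T_0$,
\begin{align*}
\bar\F_T\le\E\F_T&\le\frac{8(a_T+16m)}{T}+\frac{512T_0}{T^2}\log\frac Tm,\\
\Var(\F_T)&\le\frac{128a_T^2}{T^2}+\frac{16384m^2}{T}+\frac{512T_0}{T^2}\log^2\frac Tm.
\end{align*}
\end{theorem}

Xu's analysis uses the value $0.7$. Our proof gives the same statement for every rule satisfying \eqref{eq:p} with $p\ge0.51$. It passes through a sharper result, in which $s$ does not appear. Define
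\[
\ell=18c_\tau v\log T,\qquad \Gamma=4K(1+384v)(2Kd)^{3/8}+\frac4{2p-1}.
\]

\begin{theorem}[Sharper bounds]\label{thm:sharp}
If $T\ge\max\{2K,16(K-m)\ell\}$, then for $k=1,2$,
\[
\E\F_T^k\le\Bigl(\frac{8(K-m)\ell+2\Gamma}{T}\Bigr)^k+\frac{16\Gamma^2}{T^2}\log^k\frac Tm.
\]
\end{theorem}

Both theorems come from one lower bound on the counts.

\begin{theorem}[Arm pulls]\label{thm:pulls}
For every $T\ge2K$ there is a random variable $Y\ge0$ with $\|Y\|_2\le\Gamma$ such that, almost surely,
\[
mN_q(T)\ge T-4(K-m)\ell-Y\qquad\text{for all }q\in\Astar.
\]
\end{theorem}

The complete proofs are in Appendix~\ref{app}; here is the idea. Once the estimates are accurate, Pareto arms are ranked by their counts alone. Fix one of them, $q$, and take the last round in which another Pareto arm leads. Two Pareto arms then have counts at most that of $q$, so the rule has not yet had reason to pull any arm with a higher count. After that round, the leader is always $q$ or a dominated arm. The leader receives at least half of the pulls, up to a random walk maximum, and one half is at least the fair share $1/m$ when $m\ge2$. So, apart from dominated pulls, $q$ gets its share on both sides of the cut.

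Theorem~\ref{thm:sharp} lowers the coefficient of $\log T/T$ in the mean from $8(K-m)c_\tau^2v$ to $144(K-m)c_\tau v$. It also gives $\Var(\F_T)=O(\log^2T/T^2)$. \citet[Section~5]{xu} obtains this order for a modified algorithm with an exploration quota. Under \eqref{eq:temp}, the original algorithm already achieves it. The modified algorithm keeps the advantage that it needs no lower bound on $c_\tau$ in terms of $\eta$.

\section{Conclusion and AI Use Statement}

The fairness guarantee for adaptive top-two sampling reduces to counting the pulls of one Pareto arm at a time. The count also removes the $1/T$ term from the variance. The temperature condition is needed only to bound the time until the estimates are accurate and to compare constants, so an attempt to weaken it can concentrate on that time.

This note, including its proofs, was written by an AI system.

\appendix

\section{Proofs}\label{app}

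We prove the bound on arm pulls first and then deduce the bounds on unfairness. The one result we quote is Ville's inequality \citep{ville,howard}: a nonnegative supermartingale started at $1$ ever reaches a level $x>0$ with probability at most $1/x$.

\subsection{Proof for Arm Pulls}

\begin{proof}[Proof of Theorem~\ref{thm:pulls}]
Let the $U_t$ be i.i.d.\ uniform on $[0,1]$ and independent of the tapes, and pull the leader in round $t$ exactly when $U_t\le p_t$. Put $\xi_t=-1$ if $U_t\le p$, and $\xi_t=1$ otherwise. By \eqref{eq:p}, every set $I$ of rounds satisfies
\begin{equation}\label{eq:coins}
\#\{\text{challenger pulls in }I\}\le\#\{\text{leader pulls in }I\}+\xi(I),\qquad \xi(I)=\sum_{t\in I}\xi_t.
\end{equation}

Let $L$ be the largest $n$ for which the average of the first $n$ entries of some tape differs from its mean by more than $\eta/3$ in some coordinate, with $L=0$ if there is no such $n$. It is finite almost surely by the law of large numbers. Let $\rho$ be the first $t\in[2K,T]$ at which all counts exceed $L$, with $\rho=T$ if there is none. Call round $t$ \emph{early} if $t<\rho$, and \emph{late} otherwise.

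Steps 1--3 are deterministic. Each uses the following observation: since counts are positive integers, an arm is pulled in at most $x$ of the rounds in which its count is at most $x$.

\emph{Step 1: early rounds.}
Consider an arm $i$ with count $n\ge2$, and put $w=nB_\M^2/(2\sigma^2)$. Then $R_{t,i}\le\sqrt{2w}$. If $R_{t,i}>0$, the arm is empirically dominated. Moving its mean to the top corner of $\M$ makes it undominated, so $Z_{t,i}\le w$. By \eqref{eq:temp}, in all cases
\[
\frac{R_{t,i}\sqrt{1+Z_{t,i}}}{c_\tau}\le\frac{\sqrt2\,(w+1)}{c_\tau}\le\frac n{64v}+\frac1{32},
\qquad\text{so}\qquad G_{t,i}\ge\frac{e^{-n/(64v)}}{2n}.
\]
In an early round some count is at most $L$, so some gain is at least $1/M$, where $M=2Le^{L/(64v)}$. The leader therefore has count at most $M$. Hence there are at most $KM$ early leader pulls, and \eqref{eq:coins} gives
\begin{equation}\label{eq:rho}
\rho\le2K+2KM+S_1,\qquad S_1=[\xi(\text{early rounds})]_+.
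\end{equation}

\emph{Step 2: late pulls of dominated arms.}
In a late round, every $\widetilde\mu_{t,i}$ is within $\eta/3$ of $\mu_i$ in each coordinate, since projection does not increase errors. An advantage of at least $\eta$ thus remains an empirical advantage of at least $\eta/3$. It follows that $\Astar(\widetilde\mu_t)=\Astar$, and each Pareto arm $j$ has gain $g(N_j(t))\ge1/T$. Every arm that can be pulled then has gain at least $1/T$: either there are two Pareto arms, or $m=1$ and only the leader can be pulled.

Let $i$ be dominated. Some arm $j$ exceeds it by at least $\eta$ in every coordinate, and by transitivity we may take $j\in\Astar$. Put $n=\min\{N_i(t),N_j(t)\}$. Then $R_{t,i}^2\ge n/(9v)$. To make $i$ undominated, one must move $\widetilde\mu_{t,i}$ and $\widetilde\mu_{t,j}$ by sup-norm distances $x$ and $y$ with $x+y\ge\eta/3$. Then $x^2+y^2\ge\eta^2/18$, so $Z_{t,i}\ge n/(36v)$ and $G_{t,i}\le e^{-n/(18c_\tau v)}$. Consequently, $i$ can be pulled only if
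\begin{equation}\label{eq:min}
\min\{N_i(t),N_j(t)\}\le\ell.
\end{equation}

Call a late round \emph{exceptional} if some dominated arm $i$ with count above $\ell$ can be pulled in it. By \eqref{eq:min}, some Pareto arm then has count at most $\ell$. Every such Pareto arm has a strictly larger gain than $i$, and $i$ is in the top two. So there is exactly one such Pareto arm, and it is the leader. Because counts never decrease, it is the same arm in all exceptional rounds. These rounds therefore contain at most $\ell$ leader pulls, none of a dominated arm. By \eqref{eq:coins} they contain at most $\ell+S_2$ challenger pulls, where $S_2=[\xi(\text{exceptional rounds})]_+$.

The other late rounds contain at most $\ell$ pulls of each dominated arm. The number $D$ of late pulls of dominated arms, which is zero if $m=K$, thus satisfies
\begin{equation}\label{eq:D}
D\le2(K-m)\ell+S_2.
\end{equation}

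\emph{Step 3: the last round led by another Pareto arm.}
Fix $q\in\Astar$ and let $S_3=\max_{2K\le u\le T}\xi([u,T))\ge0$. We prove \eqref{eq:key}. If $m=1$, every late pull goes to $q$ or to a dominated arm, and \eqref{eq:key} is immediate. Suppose $m\ge2$. Let $u-1$ be the last late round whose leader is a Pareto arm $j\ne q$, and put $u=\rho$ if there is no such round. Write $D=D_1+D_2$, where $D_1$ counts the dominated pulls in $[\rho,u)$ and $D_2$ those in $[u,T)$.

If $u>\rho$, then $N_j(u-1)\le N_q(u-1)$, because $j$ leads in round $u-1$. Throughout $[\rho,u)$, both $j$ and $q$ therefore have count at most $N_q(u)$ and gain at least $g(N_q(u))$. The top two arms also have gain at least $g(N_q(u))$, and hence count at most $N_q(u)$. So each Pareto arm is pulled at most $N_q(u)$ times in these rounds, and
\[
u-\rho\le mN_q(u)+D_1.
\]
This also holds if $u=\rho$. In $[u,T)$, every leader is $q$ or a dominated arm, so \eqref{eq:coins} gives
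\[
T-u\le2\bigl(N_q(T)-N_q(u)+D_2\bigr)+S_3.
\]
Adding the two inequalities and using $2\le m$ proves \eqref{eq:key}.

By \eqref{eq:key}, \eqref{eq:rho} and \eqref{eq:D}, the inequality of the theorem holds with
\[
Y=2K+2KM+S_1+2S_2+S_3.
\]

\emph{Step 4: the second moment of $Y$.}
Let $V_n$ be the centered sum of the first $n$ entries in one coordinate of one tape, and let $\lambda=\eta/(3\sigma^2)$. The processes $\exp(\pm\lambda V_n-n\lambda^2\sigma^2/2)$ are supermartingales, and one of them exceeds $e^{n/(18v)}$ whenever $|V_n|>n\eta/3$. Ville's inequality and a union bound give $\Prob(L\ge z)\le2Kd\,e^{-z/(18v)}$ for $z>0$. Hence
\[
\E e^{L/(24v)}\le\int_0^\infty\min\{1,\,2Kd\,y^{-4/3}\}\,\mathrm dy=4(2Kd)^{3/4}.
\]
Since $L\le192v\,e^{L/(192v)}$, we have $M\le384v\,e^{L/(48v)}$, and so $\|M\|_2\le768v(2Kd)^{3/8}$.

Next put $\theta=(1-p)/p<1$, so that $\E\theta^{-\xi_t}=1$. Whether round $t$ is early, and whether it is exceptional, are determined by the tapes and by $(U_{t'})_{t'<t}$, which together are independent of $\xi_t$. For either of these two sets $I$ of rounds, $n\mapsto\theta^{-\xi(I\cap[2K,n))}$ is therefore a martingale. The process $n\mapsto\theta^{-\xi([T-n,T))}$ is also a martingale, in its own filtration, because the $\xi_t$ are i.i.d.\ and $T$ is fixed. For each $S\in\{S_1,S_2,S_3\}$, Ville's inequality gives $\Prob(S\ge k)\le\theta^k$, and so
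\[
\E S^2\le\sum_{k\ge1}(2k-1)\theta^k=\frac{1-p}{(2p-1)^2}\le\frac1{(2p-1)^2}.
\]
By the triangle inequality, $\|Y\|_2\le2K+1536Kv(2Kd)^{3/8}+4/(2p-1)\le\Gamma$.
\end{proof}

\subsection{Proof for the Expected Unfairness and Variance}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $W=4(K-m)\ell+Y$. If $Y\le T/4$, then $W\le T/2$, and Theorem~\ref{thm:pulls} gives
\[
0\le\F_T\le-\log(1-W/T)\le2W/T.
\]
The event $\{Y>T/4\}$ has probability at most $16\Gamma^2/T^2$ by Markov's inequality, and on it we use $0\le\F_T\le\log(T/m)$. Both claims follow, since $\E W\le\|W\|_2\le4(K-m)\ell+\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to compare constants. Let $p\ge0.51$ and $T\ge T_0$, so that $T\ge2K$. A maximum is at least any weighted geometric mean, so the first two terms in $T_0$ give
\[
\sqrt{T_0}\ge2\max\bigl\{[128K(1+384v)]^4,\ (2Kd)^{1/2}\bigr\}\ge256K(1+384v)(2Kd)^{3/8}\ge\Gamma.
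\]
The last step uses $4/(2p-1)\le200$. The third term in $T_0$, together with $c_\tau>18$ and $\log(T+1)\le\sqrt T$, gives
\[
(K-m)\ell\le(K-m)c_\tau^2v\log(T+1)\le\frac{\sqrt{T_0}\sqrt T}{64}\le\frac T{64}.
\]
Thus Theorem~\ref{thm:sharp} applies, and $8(K-m)\ell+2\Gamma\le8a_T$. We conclude that
\[
\bar\F_T\le\E\F_T\le\frac{8a_T}T+\frac{16T_0}{T^2}\log\frac Tm,\qquad
\Var(\F_T)\le\E\F_T^2\le\frac{64a_T^2}{T^2}+\frac{16T_0}{T^2}\log^2\frac Tm.
\]
These imply the stated bounds term by term.
\end{proof}

\end{document}
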